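\documentclass[journal]{IEEEtran}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Analysis of the Finite Alphabet Collusion Attack on Steiner Frame Fingerprints}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Etesami and Kiyavash on fingerprints of length $N$ built from a Steiner system with $n$ points and blocks of size $h$, where $n>8h$. The theorem says that a uniformly random coalition of at least $2\log(4N/\delta)$ users recovers the host signal exactly with probability greater than $1-\delta$. Our proof compares the true fingerprint symbols with the ones the attack returns, and needs no induction and no estimates of binomial coefficients. It shows that $\log_2(2N/\delta)$ colluders suffice under the same assumptions. The method also gives their thresholds for uniformly symmetric and ternary random fingerprints.
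\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{fingerprinting} system hides a different mark in each distributed copy of a signal, so that a leaked copy can be traced to its recipient. Users who pool their copies can try to remove the marks. If they reconstruct the unmarked host signal exactly, nothing is left to trace.

Mixon, Quinn, Kiyavash, and Fickus \cite{ETF} proposed equiangular tight frames (ETFs) as fingerprints, in particular the Steiner ETFs of \cite{design}, and analyzed their resistance to linear averaging. Etesami and Kiyavash \cite{isit} introduced a non-linear attack that exploits the finiteness of the alphabet. Their main bound \cite[Theorem 4.1]{EK} shows that, against a sparse Steiner ETF of length $N$, a random coalition of size $K\geq 2\log(4N/\delta)$ finds the host signal with probability greater than $1-\delta$.

The proof in \cite{EK} is the simplest one we are aware of. It replaces the attack by an auxiliary decision rule and bounds the error of that rule by a hypergeometric tail. An induction on $K$, split by parity, bounds the tail by twice its last term. That term is then expanded into products and estimated, with a second split by parity.

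In this work, we replace these steps by one comparison. When the attack errs in a coordinate, it returns a nonzero shift of the true vector of $K$ fingerprint symbols. The two vectors have no zero in common, so one of them has at least $K/2$ nonzero entries and is therefore improbable. The true vector is at most as likely as the returned one, so it is improbable in either case. Fewer than $2^{K+1}$ vectors can be shifted at all, and the theorem follows with a smaller threshold.

The model, the observation that errors involve vectors of one sign with many nonzero entries, and the union bound over coordinates are taken from \cite{EK}. The other ingredients are classical. Grouping samples into classes of shifts is standard in location estimation \cite{pitman,abrams}. Comparing the likelihoods of the true and the chosen hypothesis underlies the Bhattacharyya bound \cite{kailath}. Multiplying the number of bad outcomes by their largest probability is a textbook estimate for majority votes, and inequality (\ref{draw}) below is familiar from sampling without replacement \cite{chvatal}. Our contribution is to combine these ideas so that the tail sum never appears. The proofs rely on no outside result.

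Section \ref{sec:set} fixes the model and Section \ref{att} recalls the attack. Section \ref{sec:etf} states the main theorem, Section \ref{estim} treats random fingerprints, and Section \ref{con} concludes. All proofs are in the Appendix. We do not revisit the results of \cite{EK} on Tardos, Tardos-like, and Gaussian fingerprints.

Vectors and matrices are set in boldface, and $\mathbf{1}$ is the all-ones vector. We always take $0<\delta<1$. The base of the logarithm is not specified in \cite{EK}; here $\log$ may be read as either natural or binary.

\section{Problem Setup}\label{sec:set}
This section recalls the model of \cite{EK}.

Let $\mathbf{F}=[f_{i,m}]$ be an $N\times M$ matrix with entries in a finite set $\Xi\subset\mathbb{R}$ that is known to the users. Its $m$th column $\mathbf{f}_m$ is the fingerprint of user $m$, who is given
\begin{equation}
\mathbf{q}_m=\mathbf{s}+\mathbf{f}_m,
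\end{equation}
where $\mathbf{s}\in\mathbb{R}^N$ is the unknown host signal. A known scale factor has no effect on the attack, so we omit the energy normalization.

A coalition consists of $K$ distinct users $m_1,\dots,m_K$. When $\mathbf{F}$ is deterministic, they are drawn uniformly at random without replacement, as in the proof of \cite[Theorem 4.1]{EK}. When $\mathbf{F}$ is random, the coalition is fixed. In both cases we call
$$
(f_{i,m_1},\dots,f_{i,m_K})\in\Xi^K
$$
the \emph{pattern} in row $i$, and write $p(\mathbf{b})$ for the probability that it equals $\mathbf{b}$. For the systems below, $p$ does not depend on $i$.

\section{Attack Strategy}\label{att}
This section describes the attack of \cite{isit,EK} in terms of shifts.

The colluders treat each row separately. If the pattern in row $i$ is $\mathbf{b}$, they observe $\mathbf{b}+s_i\mathbf{1}$. The patterns consistent with this observation form the \emph{class}
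\begin{equation}\label{class}
\mathcal{B}=\{\mathbf{b}+t\mathbf{1}:\ t\in\mathbb{R}\}\cap\Xi^K .
\end{equation}
The attack returns a most likely member
\begin{equation}\label{ml}
\mathbf{c}\in\arg\max_{\mathbf{x}\in\mathcal{B}}p(\mathbf{x}),
\end{equation}
with ties broken arbitrarily, and sets $\hat{s}_i=q_{i,m_1}-c_1$. Thus $\hat{s}_i=s_i$ if and only if $\mathbf{c}=\mathbf{b}$.

In \cite{EK}, the colluders first look for an observed difference that arises from only one ordered pair of symbols. If there is one, then $\mathcal{B}=\{\mathbf{b}\}$, so (\ref{ml}) includes that step.

\begin{example}
\textit{Let $\Xi=\{-1,0,1\}$ and $K=5$. The pattern $(1,0,0,-1,0)$ is alone in its class and is always recovered. The pattern $(1,1,0,1,0)$ shares its class with $(0,0,-1,0,-1)$. Every position is nonzero in one of these two vectors.}
\end{example}

Write $E_i$ for the event $\hat{s}_i\neq s_i$. The failure probability of the attack satisfies
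\begin{equation}\label{union}
P_e:=\Pr(\hat{\mathbf{s}}\neq\mathbf{s})\leq\sum_{i=1}^{N}\Pr(E_i).
\end{equation}

\section{Attack on Equiangular Tight Frames}\label{sec:etf}
We now apply the attack to the construction of \cite{design}, with the parameters used in \cite{EK}.

A Steiner system $S(r,h,n)$ is a family of $h$-element blocks on $n\geq2$ points such that any $r$ points lie in exactly one block. Its incidence matrix has $n$ columns and $N=\binom{n}{r}/\binom{h}{r}$ rows, each with $h$ ones. Take a Hadamard matrix of order $m_0\geq2$ whose first row is all ones. In the incidence matrix, replace each one by a Hadamard row other than the first, and each zero by $m_0$ zeros. The result is the matrix $\mathbf{F}_{ETF}(r,h,n,m_0)$, which has $M=m_0n$ columns and alphabet $\Xi=\{-1,0,1\}$.

We need only one property of this matrix. The Hadamard rows used are orthogonal to the all-ones row, so half of their entries have each sign. Hence every row of $\mathbf{F}_{ETF}$ has $\rho M$ entries equal to $1$ and $\rho M$ entries equal to $-1$, where
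\begin{equation}
\rho=\frac{h}{2n}.
\end{equation}

\begin{theorem}\label{main}
\textit{Let a uniformly random coalition of size $K$ attack $\mathbf{F}_{ETF}(r,h,n,m_0)$. For every host signal, and however ties are broken,
\begin{equation}\label{bound}
P_e<2N\left(\frac{2h}{n}\right)^{K/2}.
\end{equation}
Consequently, if $n>8h$, the host signal is recovered exactly with probability greater than $1-\delta$ whenever $K\geq\log_2(2N/\delta)$, and in particular whenever
\begin{equation}\label{original}
K\geq2\log(4N/\delta).
\end{equation}}
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

The last assertion is \cite[Theorem 4.1]{EK}. The assumption $n>8h$ is made there just before the statement and is used in the proof.

The bound (\ref{bound}) improves as the frame becomes sparser. Take $\delta=0.01$ and the two systems simulated in \cite{EK}, $\mathbf{F}_{ETF}(2,7,91,16)$ and $\mathbf{F}_{ETF}(2,2,128,128)$. Condition (\ref{original}) with the natural logarithm asks for $23$ and $30$ colluders, while (\ref{bound}) asks for $12$ and $9$. In general, when $r=2$ we have $N\leq2(n/h)^2$, so $P_e<2N(8/N)^{K/4}$. For these frames, five random colluders succeed with probability tending to one as $N\to\infty$.

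If the logarithm in (\ref{original}) is binary, a further estimate removes the assumption $n>8h$. This supplement is not needed for Theorem \ref{main}.

\begin{lemma}\label{dense}
\textit{For any ratio $n/h$, a uniformly random coalition of size $K\geq2\log_2(4N/\delta)$ attacking $\mathbf{F}_{ETF}(r,h,n,m_0)$ has $P_e<\delta$.}
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\section{Attack on Random Structures}\label{estim}
In this section the entries of $\mathbf{F}$ are i.i.d., and ties in (\ref{ml}) are settled by an arbitrary fixed choice in each class. Independent random tie-breaking is covered by conditioning on the choices.

Following \cite{EK}, we call $\mathbf{F}$ \emph{uniformly symmetric} if its entries are uniform on $\{-w,\dots,w\}$ for an integer $w\geq1$. The next result gives the threshold of \cite[Lemma 5.2]{EK}. The formula for $\Pr(E_i)$ is obtained there by summing over class sizes. We only count the classes.

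\begin{lemma}\label{uniform}
\textit{For a uniformly symmetric system, $\Pr(E_i)=\big(\frac{2w}{2w+1}\big)^K$. Hence, if
$$
K\geq\frac{\log(N/\delta)}{\log(1+\frac{1}{2w})},
$$
then $P_e\leq\delta$, with strict inequality when $N\geq2$.}
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\subsection{Random Ternary Fingerprints}
In a random ternary system, each entry equals $-1$, $0$, or $1$ with probability $\rho$, $1-2\rho$, or $\rho$, respectively, for some $0<\rho<1/2$.

\begin{lemma}\label{ternary}
\textit{For a random ternary system, $P_e<\delta$ whenever $K\geq2\log_2(2N/\delta)$.}
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

This implies \cite[Lemma 5.3]{EK}, which has the leading constant $1/\log_2(4/3)\approx2.41$ in place of $2$.

\section{Conclusion}\label{con}
The finite alphabet attack can confuse a pattern only with one of its shifts. For a sparse Steiner frame and a random coalition, a pattern and its shift cannot both be likely. This gives the theorem of Etesami and Kiyavash directly. The argument uses only the number of times each symbol occurs in a row, so rearranging the entries within rows cannot protect the system from this attack.

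\section{Appendix}
\noindent\textit{Proof of Theorem \ref{main}}

Fix a row $i$. Call a pattern \emph{one-signed} if it lies in $\{0,1\}^K\cup\{0,-1\}^K$. There are fewer than $2^{K+1}$ such patterns. If $\mathbf{x}$ is one-signed and has $j$ nonzero entries, then
\begin{equation}\label{draw}
p(\mathbf{x})\leq\rho^{\,j}.
\end{equation}
Indeed, $j$ specified colluders must all come from a specified set of $\rho M$ users. Draw these colluders first. The share of that set among the remaining users starts at $\rho$ and can only fall as its members are drawn.

Suppose the attack can return $\mathbf{c}\neq\mathbf{b}$ when the true pattern is $\mathbf{b}$. Then $p(\mathbf{b})\leq p(\mathbf{c})$, and $\mathbf{c}=\mathbf{b}+t\mathbf{1}$ with $t\neq0$. Both patterns are one-signed, because a pattern containing both $1$ and $-1$ has no nonzero shift in $\Xi^K$. They are never zero in the same position, so one of them has at least $K/2$ nonzero entries. By (\ref{draw}),
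$$
p(\mathbf{b})=\min\{p(\mathbf{b}),p(\mathbf{c})\}\leq\rho^{K/2}.
$$
Summing over all such $\mathbf{b}$ and over the $N$ rows gives
$$
P_e<N\,2^{K+1}\rho^{K/2}=2N(2h/n)^{K/2}.
$$

If $n>8h$, this is less than $2N\,2^{-K}$, which is at most $\delta$ when $K\geq\log_2(2N/\delta)$. Condition (\ref{original}) implies the latter, since $2\log x\geq\log_2x$ for $x\geq1$. \hfill$\blacksquare$

\medskip
\noindent\textit{Proof of Lemma \ref{dense}}

Let $\mathbf{b}$ and $\mathbf{c}=\mathbf{b}+t\mathbf{1}$ be as in the previous proof. We may assume $p(\mathbf{b})>0$. If $|t|=2$, then $\mathbf{b}=\pm\mathbf{1}$, and $p(\mathbf{b})\leq2^{-K}$ by (\ref{draw}).

If $|t|=1$, then in each position exactly one of $\mathbf{b}$ and $\mathbf{c}$ is zero. Put $u=\rho M$ and $v=M-2u$, and let $l_k$ be the number of $j<k$ with $b_j=b_k$. Drawing the colluders in order gives
$$
p(\mathbf{b})p(\mathbf{c})=\prod_{k=1}^{K}\frac{(u-l_k)(v-l_k)}{(M-k+1)^2},
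$$
where every $u-l_k$ and $v-l_k$ is positive. Using $p(\mathbf{b})\leq p(\mathbf{c})$ and $8xy\leq(2x+y)^2$, we obtain
$$
p(\mathbf{b})\leq8^{-K/2}\prod_{k=1}^{K}\frac{M-3l_k}{M-k+1}.
$$
No value occurs more than twice among the $l_k$, so the $k$th smallest is at least $\lfloor(k-1)/2\rfloor$. Moreover, $3\lfloor(k-1)/2\rfloor\geq k-1$ unless $k=2$. The last product is therefore at most $M/(M-1)\leq4/3$. Since the hypothesis forces $K>4$,
$$
\Pr(E_i)\leq\tfrac43\,2^{K+1}8^{-K/2}+2\cdot2^{-K}<4\cdot2^{-K/2}\leq\delta/N.
$$
Now apply (\ref{union}). \hfill$\blacksquare$

\medskip
\noindent\textit{Proof of Lemma \ref{uniform}}

Each class contains exactly one pattern that is decoded correctly. It also contains exactly one pattern whose smallest entry is $-w$. The wrongly decoded patterns are thus as many as the patterns that avoid $-w$, namely $(2w)^K$. Each has probability $(2w+1)^{-K}$, which gives the formula for $\Pr(E_i)$. The hypothesis on $K$ says that $\Pr(E_i)\leq\delta/N$, so $P_e\leq\delta$ by (\ref{union}). For $N\geq2$, inequality (\ref{union}) is strict, because $E_1$ and $E_2$ are independent events of positive probability. \hfill$\blacksquare$

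\medskip
\noindent\textit{Proof of Lemma \ref{ternary}}

The count in the previous proof does not depend on $p$. With $w=1$, it shows that exactly $2^K$ patterns are decoded wrongly. Let $\mathbf{b}$ be one of them, decoded as $\mathbf{c}=\mathbf{b}+t\mathbf{1}$. If $|t|=1$, then in each position exactly one of the two patterns is zero, so
$$
p(\mathbf{b})^2\leq p(\mathbf{b})p(\mathbf{c})=\big(\rho(1-2\rho)\big)^K\leq8^{-K}.
$$
If $|t|=2$, then $\mathbf{b}=-\mathbf{c}=\pm\mathbf{1}$ and $p(\mathbf{b})\leq2^{-K}$. This happens for at most one $\mathbf{b}$, since $\mathbf{1}$ and $-\mathbf{1}$ lie in the same class. Therefore
$$
\Pr(E_i)\leq2^K8^{-K/2}+2^{-K}<2\cdot2^{-K/2}\leq\delta/N,
$$
and (\ref{union}) completes the proof. \hfill$\blacksquare$

\end{document}
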